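\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\E}{{\rm E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\mathbf{L}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Rs}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Robust Consensus in Polylogarithmic Time on Bounded-Degree Networks with Independent Sub-Gaussian Measurements}
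\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust consensus algorithm of Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias tolerates channel noise without moments, but its known speed guarantee is asymptotic and deteriorates with the algebraic connectivity of the network. Finite-time guarantees that are free of this quantity are proved here for the same algorithm. They hold on all connected graphs of bounded degree, for independent sub-Gaussian measurements with a common mean, symmetric i.i.d.\ channel noise, and bounded nonlinearities that meet mild regularity conditions. With step sizes of order $t^{-2/3}$, all $N$ nodes are within any fixed tolerance of the sample average after $O(\log^9N)$ iterations and remain there, with probability tending to one. With step sizes of order $t^{-\gamma}$, $1/2<\gamma<1$, the mean square distance per node from the consensus value is $O(t^{-\min\{(1-\gamma)/2,\,2\gamma-1\}})$ uniformly over these graphs. For nondegenerate noises this order is shown to be exact, so that the best uniform rate among such step sizes is $t^{-1/5}$.
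\end{abstract}

\section{Introduction}\label{sec:intro}
A sensor network with no fusion center can average its measurements by letting each node move its state repeatedly towards the states of its neighbours. When the links add noise of finite variance, linear updates with decreasing step sizes lead to agreement \cite{KarMoura,HuangManton,Rajagopal}. Impulsive interference may have no variance, or even no mean, and a practical transmitter has a limited peak power. Both effects call for nonlinear updates.

Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{RC}, extending \cite{NLC}, introduced the robust consensus (RC) algorithm, which uses one nonlinearity at the transmitter and another at the receiver. They proved that the states converge almost surely (a.s.) to an unbiased estimate $\theta^*$ of the sample average \cite[Theorems 2--4]{RC}. Their measure of speed is an asymptotic covariance, for a fixed graph and the step size $a/(t+1)$ \cite[Theorem 5]{RC}. That result needs a gain $a$ of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity, and the optimized covariance reported there grows as $N^3$ on a ring of $N$ nodes. It gives no bound on the error after a given number of iterations.

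Later work on impulsive link noise also treats a fixed network. A related consensus scheme is studied in \cite{Stankovic}. For estimators that receive a new measurement at every iteration, a.s.\ convergence and asymptotic normality are proved in \cite{Jakovetic}, a mean square rate with a system-dependent exponent in \cite{Vukovic}, and the effect of the topology on the asymptotic variance is examined in \cite{Bajovic}. For \emph{linear} averaging over \emph{noiseless} links, on the other hand, $\lambda_2$ is known to be too pessimistic when the measurements are independent. Garin and Zampieri \cite{Garin} showed this for the mean square error (MSE) on regular geometric graphs. Elboim, Peres and Peretz \cite{EPP} proved that pairwise averaging of bounded i.i.d.\ values reaches a fixed tolerance in time $O(\log^2N)$ on every connected graph, and Zuo \cite{Zuo} treated unbounded values. These results are the closest to ours, and they suggest the question that we answer. Their proofs write each state as an average of the measurements with weights independent of those measurements. In the RC algorithm the weights depend on the measurements and on the channel noise, and individual states can be biased.

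In this paper we remove $\lambda_2$ from the convergence guarantee of the RC algorithm, without changing the algorithm. Let $\tau(t)$ be the sum of the step sizes up to time $t$. For step sizes $a/(t+1)^\gamma$ with $2/3\le\gamma\le1$, Theorem \ref{thm:time} shows that $\tau(t)=O(\log^3N)$ suffices, with high probability, to bring all nodes permanently within a fixed tolerance of the sample average. Theorem \ref{thm:mse} bounds the MSE at every iteration, uniformly in the graph, for all $1/2<\gamma\le1$. For nondegenerate noises, Theorem \ref{thm:lower} shows that the order of this MSE bound is exact, and that $\log^3N$ is within one logarithm of optimal. To our knowledge, no bound of either kind was available for consensus with transmit and receive nonlinearities.

These results need bounded degrees, independent sub-Gaussian sensing noise, a bounded transmit function, and the regularity stated in \textbf{(A2)} and \textbf{(A3)} below. The a.s.\ convergence theorem of \cite{RC} needs none of these, although some condition on the measurements is unavoidable for bounds like ours. As in \cite{RC}, the channel noise need not have any moments. Unlike in \cite{RC}, the receive function need not be monotone.

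Section \ref{sec:graph} collects the facts about graphs that we use, and Section \ref{sec:model} gives the sensing and channel models. The upper bounds are proved in Section \ref{sec:main} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} concludes.

\subsection*{Notations and Conventions}
Vectors and matrices are in boldface, $\one$ is the all-ones vector and $\I$ is the identity. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $l_1$ and maximum norms, and $y_+=\max\{y,0\}$. Scalar functions and inequalities act on vectors entrywise. The positive constants $c$ and $C$ may change from line to line. They may depend on the data in \textbf{(A1)}--\textbf{(A6)}, on $\theta$, and on a tolerance $\eps$ when one is present. They never depend on the graph (beyond its degree bound), on $N$, or on time.

\section{Background on Network Graphs}\label{sec:graph}
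Let $\mathbb{G}$ be a connected undirected graph on $N\ge2$ nodes, and let $\mathbb{N}_i$ be the set of neighbours of node $i$, with $|\mathbb{N}_i|\le d$. A \emph{flow} $W$ assigns numbers $W_{ij}=-W_{ji}$ to neighbouring nodes. Inner products and norms of flows count each edge once. Put
\[
(\nabla\y)_{ij}=y_i-y_j,\qquad(\dv W)_i=\sum_{j\in\mathbb{N}_i}W_{ij}.
\]
Then $\y\tp\dv W=\langle\nabla\y,W\rangle$, and $\La=\dv\nabla$ is the graph Laplacian. We will use the product rule
\begin{equation}\label{eq:product}
y_i(\dv W)_i=\frac12\sum_{j\in\mathbb{N}_i}(y_i-y_j)W_{ij}+(\dv W')_i,\qquad W'_{ij}=\frac{y_i+y_j}{2}W_{ij}.
\end{equation}
We will also use the classical Picone inequality: if $\q$ has positive entries, then
\begin{equation}\label{eq:picone}
\|\nabla\uv\|^2\ge\sum_iu_i^2\,\frac{(\La\q)_i}{q_i}.
\end{equation}
Indeed, the two sides differ by the sum over edges of $q_iq_j(u_i/q_i-u_j/q_j)^2$. Let $\y_\perp$ be the component of $\y$ orthogonal to $\one$. The Cauchy--Schwarz inequality along a path from the smallest entry to the largest gives
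\begin{equation}\label{eq:poincare}
\|\y_\perp\|^2\le N^2\|\nabla\y\|^2.
\end{equation}

The first lemma is standard. It says that local averaging reduces variance on every connected graph.

\begin{lem}\label{lem:res}
For $\ell>0$, the matrix $\Rs_\ell=(\I+\ell\La)^{-1}$ satisfies $[\Rs_\ell^2]_{i,i}\le[\Rs_\ell]_{i,i}\le4\ell^{-1/2}+2/N$.
\end{lem}
\begin{IEEEproof}
The eigenvalues of $\Rs_\ell$ lie in $(0,1]$, which gives the first inequality and settles the case $\ell<1$. Let $\ell\ge1$ and $b=\min\{N,\lceil\sqrt\ell\,\rceil\}$. A connected set of $b$ nodes containing $i$ has a node $j$ with $y_j^2\le\|\y\|^2/b$. Hence $y_i^2\le2\|\y\|^2/b+2b\|\nabla\y\|^2$. The claim follows because $[\Rs_\ell]_{i,i}$ is the maximum of $y_i^2$ subject to $\|\y\|^2+\ell\|\nabla\y\|^2\le1$.
\end{IEEEproof}

The second lemma replaces the divergence of a bounded flow by the Laplacian of a bounded potential, with an exponentially small error. The potential is a truncated form of the odometer of the divisible sandpile \cite{LevinePeres}.

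\begin{lem}\label{lem:pot}
Let $W$ be a flow with $|W_{ij}|\le w$, and let $\delta,K,w>0$. There are $\q\in[0,K]^N$ and $\e\ge\mathbf{0}$ with
\[
\dv W\le\delta\one+\La\q+\e,\qquad\|\e\|_1\le\frac{\delta N}{e^{\lambda K}-1},\qquad\lambda=\frac{4\delta}{dw^2}.
\]
\end{lem}
\begin{IEEEproof}
Let $\q$ minimize $\frac12\|\nabla\q-W\|^2+\delta\one\tp\q$ over $[0,K]^N$. Put $\y=\dv W-\La\q-\delta\one$ and $\e=\y_+$. By optimality, $y_i\le0$ if $q_i<K$, and $y_i\ge0$ if $q_i>0$. With $p_i=e^{\lambda q_i}-1$ we therefore have
\[
(e^{\lambda K}-1)\|\e\|_1=\p\tp\y=\langle\nabla\p,W-\nabla\q\rangle-\delta\sum_i(e^{\lambda q_i}-1).
\]
The edge $\{i,j\}$ contributes to the inner product at most
\[
\lambda(e^{\lambda q_i}+e^{\lambda q_j})\,|q_i-q_j|\,(w-|q_i-q_j|)_+\le\frac{\lambda w^2}{4}(e^{\lambda q_i}+e^{\lambda q_j}).
\]
These contributions sum to at most $\delta\sum_ie^{\lambda q_i}$, so $\p\tp\y\le\delta N$.
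\end{IEEEproof}

\section{Sensing and Channel Model}\label{sec:model}
\subsection{Sensing Model}
Both models are those of \cite{RC}. Node $i$ observes an unknown parameter $\theta$ once, through sensing noise $\eta_i$, and takes $x_i(0)=\theta+\eta_i$ as its initial state. The nodes seek the sample average $\bar x=N^{-1}\sum_ix_i(0)$.

\subsection{Channel Model}
At time $t$, node $j$ broadcasts $h(x_j(t))$, where the bounded function $h$ enforces the peak power constraint. Each neighbour $i$ receives $y_{ij}(t)=h(x_j(t))+n_{ij}(t)$. The tails of the channel noise $n_{ij}(t)$ may be arbitrarily heavy.

\section{Graph-Independent Convergence with Impulsive Communication Noise}\label{sec:main}
In this section we show that the set of nodes with large states keeps a large boundary, relative to its size, for long enough to be drained. A bounded potential certifies this property through \eqref{eq:picone}. An exponential change of variable lets us propagate the potential in time by a maximum principle. Once large states are known to be rare, the MSE follows by a perturbation argument.

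\subsection{The RC Algorithm}
The algorithm of \cite{RC} applies a function $f$ to each received difference:
\begin{equation}\label{eq:rc}
x_i(t+1)=x_i(t)-\alpha(t)\sum_{j\in\mathbb{N}_i}f\big(h(x_i(t))-y_{ij}(t)\big).
\end{equation}
Let $g(u)=\E[f(u-n)]$, where $n$ is a channel noise sample.

\noindent\textbf{Assumptions}\\
\textbf{(A1) Graph:} $\mathbb{G}$ is undirected and connected, with degrees at most $d$.\\
\textbf{(A2) Receive Nonlinearity:} $f$ is measurable, odd and bounded. The function $g$ is continuous and is positive on $(0,\infty)$, and $g(u)=\kappa u+O(u^2)$ as $u\to0$, with $\kappa>0$.\\
\textbf{(A3) Transmit Nonlinearity:} $h$ is bounded and continuously differentiable, and $ce^{-C|x|}\le h'(x)\le C$.\\
\textbf{(A4) Channel Noise:} The $n_{ij}(t)$ are symmetric, i.i.d.\ over ordered pairs of neighbours and over time, and independent of the measurements.\\
\textbf{(A5) Step Sizes:} $\alpha(t)=a/(t+1)^\gamma$, with $a>0$ and $1/2<\gamma\le1$.\\
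\textbf{(A6) Sensing Noise:} The $\eta_i$ are independent, and $\E[e^{y\eta_i}]\le e^{\sigma^2y^2/2}$ for all real $y$. In particular, they have mean zero.

If $f$ is odd and bounded with a positive Lipschitz derivative, then \textbf{(A2)} holds for \emph{every} symmetric noise law. This covers $\tanh x$, $\tan^{-1}x$ and $x/(1+|x|)$, each of which also satisfies \textbf{(A3)}. For standard Cauchy noise, \textbf{(A2)} also admits the non-monotone function $f(x)=x/(1+x^2)$, for which $g(u)=u/(4+u^2)$. This function attains the Fisher information bound discussed in \cite{RC}, but is excluded by the assumptions made there.

Define
\[
\tau(t)=\sum_{k=0}^t\alpha(k),\qquad v(t)=\sum_{k\ge t}\alpha^2(k),\qquad\nu=\min\Big\{1,\frac{2\gamma-1}{1-\gamma}\Big\},\qquad\omega=\min\Big\{\frac12,\nu\Big\},
\]
with $\nu=1$ when $\gamma=1$. Then
\begin{equation}\label{eq:steps}
v(t)\le C\tau(t)^{-\nu},\qquad\alpha(t)\le C\tau(t)^{-1-\nu},\qquad\tau(t+1)\le2\tau(t).
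\end{equation}
We write $t'$ for the first time at which $\tau(t')\ge\tau(t)/2$. For large $t$, $\sum_{k=t'}^{t-1}\alpha(k)\ge\tau(t)/3$.

In all lemmas and proofs below we translate the states and $h$ so that $\theta=0$ and $h(0)=0$. The function $g$ is odd, and by \textbf{(A2)},
\begin{equation}\label{eq:g}
c\le g(u)/u\le C,\qquad|g(u)-\kappa u|\le Cu^2,\qquad\text{for }0<|u|\le2\sup|h|.
\end{equation}
Let $\X(t)$ be the state vector and $\z(t)=h(\X(t))$. In vector form, \eqref{eq:rc} reads
\begin{equation}\label{eq:vec}
\X(t+1)=\X(t)-\alpha(t)\dv g(\nabla\z(t))+\alpha(t)\boldsymbol\xi(t).
\end{equation}
Given the past $\mathcal{F}_t$, the entries of $\boldsymbol\xi(t)$ are independent, centered and bounded by $C$. Also $|x_i(t+1)-x_i(t)|\le C\alpha(t)$. Summing \eqref{eq:vec} gives
\begin{equation}\label{eq:UJ}
\X(t)=\U(t)-\dv J(t),\quad\U(t)=\X(0)+\sum_{k<t}\alpha(k)\boldsymbol\xi(k),\quad J(t)=\sum_{k<t}\alpha(k)g(\nabla\z(k)).
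\end{equation}
The entries of $\U(t)$ are centered and uncorrelated, with ${\rm var}[\eta_i]\le{\rm var}[U_i(t)]\le C$. Squaring \eqref{eq:vec} gives
\begin{equation}\label{eq:energy}
\E\big[\|\X(t+1)\|^2\mid\mathcal{F}_t\big]\le\|\X(t)\|^2-c\alpha(t)\langle\nabla\X(t),\nabla\z(t)\rangle+CN\alpha^2(t),
\end{equation}
and the same inequality holds for $\X_\perp$. Here $\langle\nabla\X,\nabla\z\rangle\ge c\|\nabla\z\|^2$ by \textbf{(A3)}.

\subsection{Three Preparatory Results}
We first bound convex functions of the states.

\begin{lem}\label{lem:convex}
There is a constant $t_0$ with the following property. Let $y>0$, and let $\Gamma$ be a positive convex function with a locally Lipschitz derivative, such that $|\Gamma'|\le y\Gamma$ and $\Gamma''\le y^2\Gamma$ almost everywhere. Then $e^{Cy^2v(t)}\sum_i\Gamma(x_i(t))$, $t\ge t_0$, is a supermartingale. Moreover, for all $t\ge0$ and $A>0$,
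\begin{equation}\label{eq:moments}
\frac1N\sum_i\E[x_i^4(t)]\le C,\qquad\Pr\Big[\sup_{k\ge t_0}\|\X(k)\|_\infty>A\Big]\le CNe^{-cA^2}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The drift step in \eqref{eq:vec} multiplies $\X(t)$ by a symmetric matrix with unit row sums. Its entry for an edge is $\alpha(t)g(z_i-z_j)/(x_i-x_j)\in[0,C\alpha(t)]$, read as zero if $x_i=x_j$. For $t\ge t_0$ this matrix is doubly stochastic, so the drift step does not increase $\sum_i\Gamma(x_i)$. By Taylor's formula, the noise step multiplies its conditional expectation by at most $1+Cy^2\alpha^2(t)e^{Cy\alpha(t)}\le e^{C'y^2\alpha^2(t)}$. This proves the first claim.

Now take $\Gamma(x)=\cosh(yx)$. For $t\le t_0$ we have $|x_i(t)|\le|\eta_i|+C$, so $\E[\Gamma(x_i(t))]\le Ce^{Cy^2}$. The choice $y=1$ gives the moment bound. The maximal inequality for nonnegative supermartingales bounds the probability in \eqref{eq:moments} by $CNe^{Cy^2-yA}$, and we optimize over $y$.
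\end{IEEEproof}

We enlarge $t_0$ so that $\alpha(t_0)\,d\,\kappa\sup h'\le1$. The next lemma uses a substitution of Cole--Hopf type \cite{Hopf} to eliminate $g$, at the price of turning the recursion into an inequality.

\begin{lem}\label{lem:ch}
For a constant $\beta>0$, let $\phi(x)=\int_0^xe^{\beta h(y)}dy$ and $\V(t)=\phi(\X(t))$, and define $\Psi$ on $\mathbb{R}$ by $\Psi(\phi(x))=(\kappa/\beta)e^{\beta h(x)}$. Then $0<\Psi'\le\kappa\sup h'$. If $\beta$ is large enough, then for a constant $C_1$,
\begin{equation}\label{eq:sub}
V_i(t+1)\le V_i(t)-\alpha(t)[\La\Psi(\V(t))]_i+\alpha(t)\phi'(x_i(t))\xi_i(t)+C_1\alpha^2(t).
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $c\le\phi'\le C$ and $\Psi'(\phi(x))=\kappa h'(x)$. For large $\beta$ and $0\le u\le2\sup|h|$, \eqref{eq:g} gives
\[
\frac\kappa\beta(1-e^{-\beta u})\le\frac{\kappa u}{1+\beta u/2}\le g(u)\le\kappa u+\frac{\kappa\beta u^2}{2}\le\frac\kappa\beta(e^{\beta u}-1).
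\]
The second inequality holds because $\kappa u-g(u)\le Cu^2\le\beta ug(u)/2$. Since $g$ is odd, $g(u)\le(\kappa/\beta)(e^{\beta u}-1)$ for both signs of $u$. Hence $\phi'(x_i)g(z_j-z_i)\le\Psi(V_j)-\Psi(V_i)$. As $\phi''$ is bounded, Taylor's formula gives \eqref{eq:sub}.
\end{IEEEproof}

We fix such a $\beta$. Since $\phi$ is convex, the substitution introduces a positive bias. We now show that after a constant number of iterations this bias is small, up to the divergence of a bounded flow.

\begin{lem}\label{lem:bias}
For every $\delta>0$ there are $s\ge t_0$, $N_0$ and $w$, independent of the graph, such that $v(s)\le\delta$ and the following holds. If $N\ge N_0$, then $\E[\V(s)]\le\delta\one+\dv W$ for a deterministic flow with $|W_{ij}|\le w$.
\end{lem}
\begin{IEEEproof}
We will choose $\ell\ge1$ and $k_0<s$, and take $N_0\ge\sqrt\ell$. For deterministic vectors, write $\y\preceq\y'$ if $\y\le\y'+\dv W$ for a flow whose entries have a bound that may depend on $\ell$, $k_0$ and $s$, but not on the graph. The constants $c,C$ in this proof do not depend on $\ell$, $k_0$ or $s$.

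Let $H(x)=\int_0^xh(y)dy$, so that $0\le H(x)\le xh(x)$. Let $D_i(k)=\sum_{j\in\mathbb{N}_i}\E[(z_i(k)-z_j(k))^2]$. Taylor's formula, \eqref{eq:product} with $\y=\z$ and $W=g(\nabla\z)$, and \eqref{eq:g} give, for $k\le s$,
\begin{equation}\label{eq:local}
\E[H(\X(s))]+c\sum_{l=k}^{s-1}\alpha(l)\D(l)\preceq\E[H(\X(k))]+Cv(k)\one.
\end{equation}
The case $k=0$ shows that
\begin{equation}\label{eq:diss}
\sum_{l<s}\alpha(l)\D(l)\preceq C\one.
\end{equation}

By \eqref{eq:UJ}, $\X(k)=\Rs_\ell\U(k)+\dv P$, where $P=\ell\nabla\Rs_\ell\U(k)-J(k)$. Lemma \ref{lem:res} gives $\E|[\Rs_\ell\U(k)]_i|\le C\ell^{-1/4}$ and $\E[P_{ij}^2]\le C\ell^2+2\E[J_{ij}^2(k)]$. We use $H(x_i)\le z_ix_i$, apply \eqref{eq:product} to $z_i(\dv P)_i$, and bound $|z_i-z_j||P_{ij}|$ by $\tau(k)(z_i-z_j)^2+P_{ij}^2/\tau(k)$. Together with \eqref{eq:local}, this gives, for $k_0\le k<s$,
\begin{equation}\label{eq:onek}
\E[H(\X(s))]\preceq C\big(\ell^{-1/4}+v(k_0)\big)\one+\tau(k)\D(k)+\frac{C}{\tau(k)}\big(\ell^2\one+\mathbf{j}(k)\big),
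\end{equation}
where $[\mathbf{j}(k)]_i=\sum_{j\in\mathbb{N}_i}\E[J_{ij}^2(k)]$.

Copson's weighted form of Hardy's inequality \cite[Theorem 332]{HLP} states that, for $y(l)\ge0$,
\[
\sum_{k<s}\alpha(k)\Big(\frac1{\tau(k)}\sum_{l\le k}\alpha(l)y(l)\Big)^2\le4\sum_{k<s}\alpha(k)y^2(k).
\]
Applied on each edge, it gives $\sum_{k<s}\alpha(k)\mathbf{j}(k)/\tau^2(k)\le C\sum_{k<s}\alpha(k)\D(k)$. Multiply \eqref{eq:onek} by $\alpha(k)/\tau(k)$ and sum over $k_0\le k<s$. Using \eqref{eq:diss} and $\sum_k\alpha(k)/\tau^2(k)\le C$, we obtain
\[
\E[H(\X(s))]\preceq C\Big(\ell^{-1/4}+v(k_0)+\frac{\ell^2}{\sum_{k=k_0}^{s-1}\alpha(k)/\tau(k)}\Big)\one.
\]
The series $\sum_k\alpha(k)/\tau(k)$ diverges. The right side is therefore as small as we wish if we choose $\ell$ and $k_0$ large, and then $s$ large. Finally, $\phi(x)\le x+CH(x)$ and $\E[\X(s)]=-\dv\E[J(s)]\preceq\mathbf{0}$, which completes the proof.
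\end{IEEEproof}

\subsection{Consensus Time of the RC Algorithm}
For $\Lambda\ge1$ we use the smoothed positive part
\[
S(y)=\begin{cases}e^{\Lambda y}/\Lambda,&y\le0,\\ y+1/\Lambda,&y\ge0,\end{cases}
\qquad
\zeta(y)=\int_{-\infty}^y\sqrt{S'}=\begin{cases}2e^{\Lambda y/2}/\Lambda,&y\le0,\\ y+2/\Lambda,&y\ge0.\end{cases}
\]
The function $\log S'$ is $\Lambda$-Lipschitz, and direct computation gives
\begin{equation}\label{eq:S}
S'\le\Lambda S,\qquad S''\le\Lambda^2S,\qquad S'\le\Lambda^2\zeta^2,\qquad\int_{-\infty}^yS\le\zeta^2(y).
\end{equation}
The following lemma is the central step of the paper.

\begin{lem}\label{lem:tail}
Let $\eps>0$. If $\Lambda:=\tau(t)^{\nu/3}\le N$, then
\[
\frac1N\sum_i\E\big[(|x_i(t)|-3\eps)_+\big]\le Ce^{-c\Lambda}.
\]
\end{lem}
\begin{IEEEproof}
The assumptions are preserved when $x$ and $h(x)$ are replaced by $-x$ and $-h(-x)$, so it suffices to bound $(x_i(t)-3\eps)_+$. Define $\delta$ by $(3+C_1)\delta=\eps/4$, and take $s$ and $N_0$ from Lemma \ref{lem:bias}. By \eqref{eq:moments}, we may assume that $\tau:=\tau(t)$ exceeds any given constant. In particular, $N\ge\Lambda\ge N_0$ and $t'\ge s$. Call a random vector $\e\ge\mathbf{0}$ \emph{negligible} if $\E\|\e\|_1\le CNe^{-c\Lambda}$. Multiplication by a fixed power of $\tau$ preserves this property. For $s\le k\le t$, let
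\[
T_i(k)=\sum_{l=k}^{t-1}\big[\alpha(l)\phi'(x_i(l))\xi_i(l)+C_1\alpha^2(l)\big]
\]
be the forcing in \eqref{eq:sub} that is still to come. Steps 1 and 2 are pathwise constructions, and the potentials in them need not be adapted.

\emph{Step 1: An initial potential.} We claim that
\begin{equation}\label{eq:init}
\V(s)+\T(s)\le\frac\eps4\one+\La\q(s)+\e_0,\qquad\|\q(s)\|_\infty\le C\Lambda^2,
\end{equation}
for some $\q(s)$ and a negligible $\e_0$. Let $\M$ be the left side minus its expectation. The variable $V_i(s)$ depends only on the sensing and receiver noises of nodes within distance $s$ of $i$. It is sub-Gaussian, since $|V_i(s)|\le C(1+|\eta_i|)$. We can colour the nodes with at most $(d+1)^{2s}$ colours so that nodes of the same colour are more than $2s$ apart. The $V_i(s)$ of one colour are then independent. H\"older's inequality across the colours, and Hoeffding's lemma for the increments after time $s$, give
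\[
\E\big[e^{\y\tp\M}\big]\le e^{C\|\y\|^2}\qquad\text{for all }\y.
\]
Put $\ell=\Lambda^2$ and $\rv=\Rs_\ell\M$. By Lemma \ref{lem:res}, $\E[e^{yr_i}]\le e^{Cy^2/\Lambda}$. If $\tilde\rv$ is $\rv$ clipped to $[-\delta,\delta]$, then $|\rv-\tilde\rv|$ is negligible. So is the absolute value of the last term in
\[
\M=\tilde\rv+\La(\ell\tilde\rv)+(\I+\ell\La)(\rv-\tilde\rv).
\]
Lemma \ref{lem:bias}, followed by Lemma \ref{lem:pot} with $K=\Lambda$, bounds $\E[\V(s)]$ by $2\delta\one+\La\q_1$ plus a negligible vector, with $\|\q_1\|_\infty\le\Lambda$. Also $\E[\T(s)]\le C_1\delta\one$. Thus \eqref{eq:init} holds with $\q(s)=\q_1+\ell\tilde\rv$.

\emph{Step 2: Propagation of the potential.} For a large constant $C_2$, call node $i$ \emph{good} if
\[
|T_i(k)|\le C_2\sqrt\Lambda\,\tau(k)^{-\nu/2}\qquad\text{for all }s\le k\le t.
\]
Split $[s,t]$ into $O(\log\tau)$ intervals on each of which $\tau(k)$ at most doubles. Let $k_1$ be the start of one of them. By \eqref{eq:steps} and the maximal Azuma--Hoeffding inequality, the partial sums of $\sum_{l\ge k_1}\alpha(l)\phi'(x_i(l))\xi_i(l)$ all have modulus at most $\sqrt\Lambda\,\tau(k_1)^{-\nu/2}$, except with probability $2e^{-c\Lambda}$. Hence each node is good except with probability $Ce^{-c\Lambda}$.

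Set $\tilde T_i=T_i$ at good nodes and $\tilde T_i=0$ at the others. Starting from $\q(s)$, define
\[
\Y(k)=\frac\eps4\one-\tilde\T(k)+\La\q(k),\qquad\q(k+1)=\q(k)-\alpha(k)\big[\Psi(\Y(k))-\Psi(\eps/4)\one\big].
\]
In terms of $\mathcal{S}_k(\y)=\y-\alpha(k)\La\Psi(\y)$, these definitions and \eqref{eq:sub} give
\[
\Y(k+1)=\mathcal{S}_k(\Y(k))+\tilde\T(k)-\tilde\T(k+1),\qquad\V(k+1)\le\mathcal{S}_k(\V(k))+\T(k)-\T(k+1).
\]
For $k\ge t_0$, the map $\mathcal{S}_k$ preserves both order and sums. Following Crandall and Tartar \cite{CT}, we sum the entries of $(\mathcal{S}_k(\y)-\mathcal{S}_k(\y'))_+\le\mathcal{S}_k(\max\{\y,\y'\})-\mathcal{S}_k(\y')$ to get
\[
\|(\mathcal{S}_k(\y)-\mathcal{S}_k(\y'))_+\|_1\le\|(\y-\y')_+\|_1.
\]
Put $\e(k)=(\V(k)-\Y(k))_+$. Each $T_i$ has total variation at most $C\tau$ and ends at zero. Hence $\|\e(k)\|_1$ is at most $\|\e_0\|_1$ plus $C\tau$ times the number of nodes that are not good. Thus $\e(k)$ is negligible, uniformly in $k$.

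By the mean value theorem, there are $c_i\in[0,\kappa\sup h']$ with
\[
q_i(k+1)=q_i(k)-\alpha(k)c_i[\La\q(k)]_i+\alpha(k)c_i\tilde T_i(k).
\]
The first two terms form a convex combination of entries of $\q(k)$. Since $\Lambda^3=\tau^\nu\le\tau$, we conclude that, for a constant $C_3$,
\begin{equation}\label{eq:K}
\|\q(k)\|_\infty\le C\Lambda^2+C\sqrt\Lambda\sum_{l\le t}\alpha(l)\tau(l)^{-\nu/2}\le C\Lambda^2+C\sqrt\Lambda\,\tau^{1-\nu/2}\le K:=\frac{C_3\tau}{\Lambda}.
\end{equation}

Now let $t'\le k\le t$. Then $|\tilde T_i(k)|\le C/\Lambda\le\eps/4$. At a node with $x_i(k)>\eps$ we have $V_i(k)\ge x_i(k)$, and hence $[\La\q(k)]_i\ge x_i(k)/2-e_i(k)$. Apply \eqref{eq:picone} to $\q(k)+2K\one$, whose entries lie in $[K,3K]$. For every $\uv$ that vanishes wherever $x_i(k)\le\eps$, this gives
\begin{equation}\label{eq:gap}
\|\nabla\uv\|^2\ge\frac1{6K}\sum_ix_i(k)u_i^2-\frac{\|\uv\|_\infty^2}{K}\|\e(k)\|_1.
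\end{equation}

\emph{Step 3: Decay of the large states.} Define
\[
F(x)=\int_0^xS\big(h(y)-h(2\eps)\big)dy,\qquad\zeta_i=\zeta\big(z_i-h(2\eps)\big),\qquad u_i=\Big(\zeta_i-\zeta\big(h(\eps)-h(2\eps)\big)\Big)_+.
\]
Then $u_i\le C$, $u_i=0$ when $x_i\le\eps$, and $\zeta_i^2\le2u_i^2+Ce^{-c\Lambda}$. For $x_i\le\eps$ we have $|F(x_i)|\le|x_i|e^{-c\Lambda}$. For $\eps<x_i\le3\eps$ we have $0\le F(x_i)\le C\zeta_i^2$, by \eqref{eq:S} and because $h'\ge c$ on $[0,3\eps]$. For $x_i>3\eps$ we have $c(x_i-3\eps)\le F(x_i)\le Cx_i$ and $u_i\ge c$. In all cases,
\begin{equation}\label{eq:F}
c(x_i-3\eps)_+-|x_i|e^{-c\Lambda}\le F(x_i)\le Cx_iu_i^2+C(1+|x_i|)e^{-c\Lambda}.
\end{equation}

We expand $\sum_iF(x_i(k+1))$ about $\X(k)$, for $t'\le k<t$. By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\[
\big(F'(x_i)-F'(x_j)\big)g(z_i-z_j)\ge c\big(F'(x_i)-F'(x_j)\big)(z_i-z_j)\ge c(\zeta_i-\zeta_j)^2\ge c(u_i-u_j)^2.
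\]
So the first-order term has conditional mean at most $-c\alpha(k)\|\nabla\uv\|^2$. Since $\alpha(k)\Lambda\le C$, the value of $S'$ changes by a bounded factor along one step. By \eqref{eq:S}, the remainder at node $i$ is then at most $C\alpha^2(k)\Lambda^2\zeta_i^2$. Let
\[
\Phi(k)=\frac1N\sum_i\E[F(x_i(k))],\qquad G(k)=\frac1N\sum_i\E[x_i(k)u_i^2(k)]\ge0.
\]
From \eqref{eq:gap} and $u_i^2\le x_iu_i^2/\eps$ we get
\[
\Phi(k+1)\le\Phi(k)-\frac{\alpha(k)}{K}\big(cG(k)-Ce^{-c\Lambda}\big)+C\alpha^2(k)\Lambda^2\big(G(k)+e^{-c\Lambda}\big).
\]
By \eqref{eq:steps} and \eqref{eq:K}, $\alpha(k)\Lambda^2K\le C\Lambda^{-2}$, so the last term is absorbed when $\tau$ is large. By \eqref{eq:F} and \eqref{eq:moments}, $\Phi(k)\le CG(k)+Ce^{-c\Lambda}$. Therefore
\[
\Phi(k+1)\le\Big(1-\frac{c\alpha(k)}{K}\Big)\Phi(k)+\frac{C\alpha(k)}{K}e^{-c\Lambda}.
\]
As $\Phi(t')\le C$, iteration gives $\Phi(t)\le Ce^{-c\tau/K}+Ce^{-c\Lambda}\le Ce^{-c\Lambda}$. The left inequality in \eqref{eq:F} completes the proof.
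\end{IEEEproof}

We can now bound the error at all nodes and at all later times simultaneously.

\begin{thm}\label{thm:time}
Assume \textbf{(A1)}--\textbf{(A6)}, and let $\eps>0$. There are $c,C>0$, which depend on the graph only through $d$, such that for every $t\ge0$,
\begin{equation}\label{eq:time}
\Pr\Big[\sup_{k\ge t}\max_i|x_i(k)-\bar x|>\eps\Big]\le CN\exp\big(-c\min\{\tau(t)^{\nu/3},N\}\big).
\end{equation}
The same bound holds with $\theta$ in place of $\bar x$. In particular, for $\gamma=2/3$ the probability is $O(1/N)$ after $O(\log^9N)$ iterations.
\end{thm}
\begin{IEEEproof}
We may assume that the minimum in \eqref{eq:time} exceeds a large constant. Let $t_1$ be the last time up to $t$ at which $\Lambda:=\tau(t_1)^{\nu/3}\le N$. Then $t_1\ge t_0$, and by \eqref{eq:steps}, $\Lambda$ is at least half of that minimum and $\Lambda^2v(t_1)\le C$. By \eqref{eq:S}, Lemma \ref{lem:convex} applies to $\Gamma(x)=S(x-\eps/2)$ with $y=\Lambda$. Since $\Gamma(x)\le(x-\eps/4)_++e^{-\Lambda\eps/4}$, Lemma \ref{lem:tail} with tolerance $\eps/12$ gives $\sum_i\E[\Gamma(x_i(t_1))]\le CNe^{-c\Lambda}$. Also $\Gamma(x)\ge\eps/2$ for $x\ge\eps$. By the maximal inequality, some state exceeds $\eps$ at or after time $t_1$ with probability at most $CNe^{-c\Lambda}$. Reflection gives the same bound for states below $-\eps$, which proves the claim for $\theta$. The claim for $\bar x$ follows on halving $\eps$, because $\Pr[|\bar x-\theta|>\eps/2]\le2e^{-cN}$ by \textbf{(A6)}. For $\gamma=2/3$, $\tau(t)^{\nu/3}$ has order $t^{1/9}$.
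\end{IEEEproof}

Theorem \ref{thm:time} cannot hold for arbitrary initial states. Suppose that one half of a ring starts at $1$ and the other at $-1$. Only two edges join the halves, so by \eqref{eq:UJ} the sum over either half changes by $O(\tau(t)+\sqrt N)$ in mean absolute value. Agreement then requires $\tau(t)\ge cN$.

\subsection{Mean Square Error of the RC Algorithm}
Lemma \ref{lem:tail} confines almost every edge to the range in which $g$ is nearly linear. We combine it with a resolvent form of the $H^{-1}$ energy method for nonlinear diffusion (see \cite{Vazquez}).

\begin{thm}\label{thm:mse}
Assume \textbf{(A1)}--\textbf{(A6)}. Then $\X(t)\to\theta^*\one$ a.s., where $\E[\theta^*\mid\X(0)]=\bar x$. There is a constant $C$, which depends on the graph only through $d$, such that for every $t\ge0$,
\begin{equation}\label{eq:mse}
\frac1N\E\|\X(t)-\theta^*\one\|^2\le C\tau(t)^{-\omega},\qquad\frac1N\E\|\X(t)-\bar x\one\|^2\le C\Big(\tau(t)^{-\omega}+\frac1N\Big).
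\end{equation}
\end{thm}
\begin{IEEEproof}
In this proof, only the constants $c_\eps$ and $C_\eps$ depend on $\eps$. Put $m(k)=N^{-1}\E\|\X(k)\|^2$ and $\bar D(k)=N^{-1}\E\|\nabla\z(k)\|^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:m}
m(k+1)+c\alpha(k)\bar D(k)\le m(k)+C\alpha^2(k).
\end{equation}

\emph{Step 1: The case $N\ge\tau(t)^\omega$.} We show that the finite number $\bar m=1+\max_{k\le t}\tau(k)^\omega m(k)$ is at most $C$. Fix $s\le t$, and write $\ell=\tau(s)$ and $\Rs=\Rs_\ell$. Over the times $k\le s$ with $2^ja\le\tau(k)<2^{j+1}a$, the sum of $\alpha(k)$ is at most $C2^j$. By \eqref{eq:m}, the sum of $\alpha(k)\bar D(k)$ over these times is at most $C\bar m2^{-j\omega}$. The Cauchy--Schwarz inequality and a sum over $j$ give
\begin{equation}\label{eq:length}
\sum_{k\le s}\alpha(k)\sqrt{\bar D(k)}\le C\sqrt{\bar m}\,\ell^{(1-\omega)/2}.
\end{equation}
Let $\rho(u)=g(u)-\kappa u$ and $r^2(k)=N^{-1}\E\|\rho(\nabla\z(k))\|^2$. If $|x_i|,|x_j|\le\eps$, then $|\rho(z_i-z_j)|\le C\eps|z_i-z_j|$. Otherwise $|\rho(z_i-z_j)|\le C$. Since $\omega\ge\nu/3$, Lemma \ref{lem:tail} applies at every $k\le t$, and it gives $r^2(k)\le C\eps^2\bar D(k)+C_\eps\exp(-c_\eps\tau(k)^{\nu/3})$. Hence
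\begin{equation}\label{eq:B}
B:=\sum_{k\le s}\alpha(k)r(k)\le C\eps\sqrt{\bar m}\,\ell^{(1-\omega)/2}+C_\eps.
\end{equation}

Let $Q(k)=N^{-1}\E[\X(k)\tp\Rs\X(k)]$ and $\tilde m(k)=N^{-1}\E[\X(k)\tp\z(k)]\ge0$. From $\ell\La\Rs=\I-\Rs$ we obtain
\[
(\Rs\X)\tp\dv g(\nabla\z)=\frac\kappa\ell\big(\X\tp\z-(\Rs\X)\tp\z\big)+\langle\nabla\Rs\X,\rho(\nabla\z)\rangle.
\]
Since $\|\z\|^2\le C\X\tp\z$, we have $(\Rs\X)\tp\z\le\frac12\X\tp\z+C\X\tp\Rs\X$. The eigenvalues of $\La\Rs$ are at most $1/\ell$, so $\|\nabla\Rs\X\|^2\le\X\tp\Rs\X/\ell$, and $(\dv W)\tp\Rs\dv W\le\|W\|^2/\ell$ for every flow $W$. Lemma \ref{lem:res} gives $N^{-1}{\rm tr}\,\Rs\le C\ell^{-\omega}$. Thus $Q(0)\le C\ell^{-\omega}$, and \eqref{eq:vec} yields
\begin{equation}\label{eq:Q}
Q(k+1)\le\Big(1+\frac{C\alpha(k)}\ell\Big)Q(k)-\frac{\kappa\alpha(k)}\ell\tilde m(k)+2\alpha(k)r(k)\sqrt{\frac{Q(k)}\ell}+C\alpha^2(k)\ell^{-\omega}.
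\end{equation}
Let $Q^*=\max_{k\le s}Q(k)$. Iterating \eqref{eq:Q} gives $Q^*\le C(\ell^{-\omega}+B\sqrt{Q^*/\ell})$, so $Q^*\le C(\ell^{-\omega}+B^2/\ell)$. Summing \eqref{eq:Q} and using \eqref{eq:B} now gives
\[
\frac1\ell\sum_{k\le s}\alpha(k)\tilde m(k)\le C\Big(\ell^{-\omega}+\frac{B^2}\ell\Big)\le(C_\eps+C\eps^2\bar m)\,\ell^{-\omega}.
\]
The times $k\le s$ with $\tau(k)\ge\ell/2$ carry at least half of the weight on the left. At one of them, $\tilde m(k)$ is therefore at most twice the right side.

For $|x|\le1$ we have $x^2\le Cxh(x)$. By Lemma \ref{lem:tail}, \eqref{eq:moments} and the Cauchy--Schwarz inequality, the states with $|x_i|>1$ contribute at most $C\exp(-c\tau(k)^{\nu/3})$ to $m(k)$. With \eqref{eq:m}, we get $m(s)\le m(k)+Cv(k)\le C\tilde m(k)+C\ell^{-\omega}$. As $s\le t$ was arbitrary, $\bar m\le C_\eps+C\eps^2\bar m$. Choosing $\eps$ with $C\eps^2\le1/2$ proves that $\bar m\le C$.

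For later times we apply \eqref{eq:m} from the last time at which $\tau(k)^\omega\le N$. If there is no such time, then $N\le C$ and \eqref{eq:moments} suffices. Hence, for all $k$ and $N$,
\begin{equation}\label{eq:mall}
m(k)\le C\big(\tau(k)^{-\omega}+1/N\big).
\end{equation}

\emph{Step 2: The disagreement.} Write $\tau=\tau(t)$. We claim that $N^{-1}\E\|\X_\perp(t)\|^2\le C\tau^{-\omega}$. By \eqref{eq:mall}, we may assume that $\tau$ is large and $N<\tau^\omega$, in which case $m(t')\le C/N$. For $A>0$, let $\mu=\min_{|x|\le A}h'(x)$, and let $\mathcal{A}_k$ be the event that $\|\X(l)\|_\infty\le A$ for $t'\le l\le k$. These events decrease, so \eqref{eq:energy} and \eqref{eq:poincare} give
\[
\E\big[\|\X_\perp(k+1)\|^2;\mathcal{A}_{k+1}\big]\le\Big(1-\frac{c\mu\alpha(k)}{N^2}\Big)\E\big[\|\X_\perp(k)\|^2;\mathcal{A}_k\big]+CN\alpha^2(k).
\]
Iterating, and using \eqref{eq:moments} on the complement of $\mathcal{A}_t$, we get
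\[
\frac1N\E\|\X_\perp(t)\|^2\le\frac CNe^{-c\mu\tau/N^2}+C\tau^{-\omega}+C\sqrt{1-\Pr[\mathcal{A}_t]}.
\]
If $N\ge\tau^{1/4}$, take $A=1$. The first term is at most $C\tau^{-1/2}$, and so is the last by Theorem \ref{thm:time}. If $N<\tau^{1/4}$, take $A$ to be a large multiple of $\sqrt{\log\tau}$. The last term is at most $C\tau^{-1/2}$ by \eqref{eq:moments}. By \textbf{(A3)}, $\mu\ge c\tau^{-1/4}$, so the first term is at most $C\exp(-c\tau^{1/4})$. This proves the claim.

\emph{Step 3: The limit.} As in \cite{KarMoura,RC}, the average $\bar x(t)=\one\tp\X(t)/N$ is a martingale, and its increments have variance at most $C\alpha^2(t)/N$. It converges a.s.\ and in mean square to some $\theta^*$, with $\E[\theta^*\mid\X(0)]=\bar x$ and $\E[(\theta^*-\bar x(t))^2]\le Cv(t)/N$. Together with Step 2, this gives \eqref{eq:mse}. By \eqref{eq:energy}, $\|\X_\perp(t)\|^2+CNv(t)$ is a nonnegative supermartingale. Its mean tends to zero, so it tends to zero a.s.
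\end{IEEEproof}

The second bound in \eqref{eq:mse} extends to every finite time the $O(1/N)$ bound that \cite[Theorem 4]{RC} gives for the limit. In particular, the number of iterations needed to come within a given MSE of $\theta^*$ does not grow with the network.

\section{Lower Bounds}\label{sec:lower}
We now test both theorems on the ring and on the two-node graph. In this section the constants may also depend on the law of the sensing noise.

\begin{thm}\label{thm:lower}
Assume \textbf{(A2)}--\textbf{(A6)} and $d\ge2$. Suppose also that the $\eta_i$ are i.i.d.\ with positive variance, and that ${\rm var}[f(u-n)]\ge c$ for $u$ near zero.
\begin{enumerate}
\item For all large $t$, the supremum of $N^{-1}\E\|\X(t)-\theta^*\one\|^2$ over the graphs in \textbf{(A1)} is at least $c\tau(t)^{-\omega}$.
\item There is $\eps_0>0$ such that, on all sufficiently large rings, $\Pr[\max_i|x_i(t)-\bar x|>\eps_0]\ge1/2$ whenever $\tau(t)\le c\log^2N$.
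\end{enumerate}
\end{thm}
\begin{IEEEproof}
\emph{Part 1.} For $\gamma\le3/5$, take $N=2$. Since $z_1(k)-z_2(k)\to0$ a.s., we have $\E[\xi_i^2(k)]\ge c$ for large $k$. The error is then at least $\E[(\theta^*-\bar x(t))^2]\ge cv(t)\ge c\tau(t)^{-\omega}$.

For $\gamma>3/5$ we have $\omega=1/2$. Write $\tau=\tau(t)\ge1$, let $\delta\in(0,1)$, and take a ring with $N$ large in terms of $\tau/\delta$. Its Laplacian eigenvalues are $4\sin^2(\pi j/N)$. The orthogonal projection $\mathbf{\Pi}$ onto the eigenspaces with eigenvalues in $(0,\delta/\tau]$ therefore has rank at least $cN\sqrt{\delta/\tau}$. Hence $\E\|\mathbf{\Pi}\U(t)\|^2\ge cN\sqrt{\delta/\tau}$. On the other hand, \eqref{eq:length} with $\bar m\le C$ gives $\E\|J(t)\|^2\le CN\sqrt\tau$, so that
\[
\E\|\mathbf{\Pi}\dv J(t)\|^2\le\frac\delta\tau\,\E\|J(t)\|^2\le\frac{CN\delta}{\sqrt\tau}.
\]
Since $\mathbf{\Pi}\one=\mathbf{0}$, \eqref{eq:UJ} shows that the root mean square error per node is at least $(c\delta^{1/4}-C\delta^{1/2})\tau^{-1/4}$, with $c$ and $C$ independent of $\delta$. A small fixed $\delta$ proves the claim.

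\emph{Part 2.} Choose $\eps_0$ with $\Pr[3\eps_0\le\eta_i\le1/\eps_0]>0$, and let $b=\lfloor c_1\log N\rfloor$. If $c_1$ is small, a given arc of $2b+1$ nodes has all its $\eta_i$ in this interval with probability at least $N^{-1/2}$. With probability tending to one, such an arc exists and $|\bar x|\le\eps_0$. Condition on measurements with these two properties, and label the arc $-b,\dots,b$.

Let $p_i=(1-|i|/b)^2$ on the arc and $p_i=0$ elsewhere. For each of the $2b$ edges of the arc put $\bar p_{ij}=(p_i+p_j)/2$, so that $|p_i-p_j|\le2\sqrt{\bar p_{ij}}/b$. By \eqref{eq:g},
\[
(p_iz_i-p_jz_j)g(z_i-z_j)\ge c\bar p_{ij}(z_i-z_j)^2-\frac Cb\sqrt{\bar p_{ij}}\,|z_i-z_j|\ge\frac c2\bar p_{ij}(z_i-z_j)^2-\frac{C'}{b^2}.
\]
Apply Taylor's formula to $\sum_ip_iH(x_i(k))$, with $H$ as in Lemma \ref{lem:bias}. This sum is nonnegative and starts below $Cb$. For $\tau(t)\le b^2$ we obtain
\[
\sum_{k<t}\alpha(k)\sum_{\{i,j\}}\bar p_{ij}\,\E[(z_i(k)-z_j(k))^2]\le Cb+C\tau(t)/b\le Cb.
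\]
By \eqref{eq:UJ} and the Cauchy--Schwarz inequality, $\E|\p\tp(\X(t)-\X(0))|\le C(\sqrt{\tau(t)}+\sqrt b)$, whereas $\one\tp\p\ge cb$. Let $\tau(t)$ be at most a small multiple of $b^2$, and let $N$ be large. By Markov's inequality, the $\p$-weighted average of $\X(t)$ exceeds $2\eps_0$ with conditional probability at least $3/4$. Some node then differs from $\bar x$ by more than $\eps_0$.
\end{IEEEproof}

Table \ref{tab:rates} expresses the three theorems in iterations. The worst-case MSE is smallest at $\gamma=3/5$, where it has order $t^{-1/5}$. On a fixed graph, the step size $a/(t+1)$ with $a$ tuned to $\lambda_2$ gives the faster asymptotic variance of order $1/t$ \cite{RC}. With a gain that is not tuned to the graph, its worst-case MSE has order only $(\log t)^{-1/2}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Step exponent & Worst-case MSE about $\theta^*$ & Iterations that suffice & Iterations needed on a ring\\ \hline
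$1/2<\gamma\le3/5$ & $\Theta(t^{1-2\gamma})$ & $C(\log N)^{3/(2\gamma-1)}$ & $c(\log N)^{2/(1-\gamma)}$\\ \hline
$3/5\le\gamma\le2/3$ & $\Theta(t^{-(1-\gamma)/2})$ & $C(\log N)^{3/(2\gamma-1)}$ & $c(\log N)^{2/(1-\gamma)}$\\ \hline
$2/3\le\gamma<1$ & $\Theta(t^{-(1-\gamma)/2})$ & $C(\log N)^{3/(1-\gamma)}$ & $c(\log N)^{2/(1-\gamma)}$\\ \hline
$\gamma=1$ & $\Theta((\log t)^{-1/2})$ & $\exp(C\log^3N)$ & $\exp(c\log^2N)$\\ \hline
\end{tabular}
\caption{The RC algorithm under the assumptions of Theorem \ref{thm:lower}. The last two columns refer to a small fixed tolerance at all nodes.}
\label{tab:rates}
\end{table}

\section{Conclusions}\label{sec:concl}
The RC algorithm was analysed in finite time on connected graphs of bounded degree, with independent sub-Gaussian measurements, regular bounded nonlinearities, and symmetric i.i.d.\ channel noise that need not have any moments. For step exponents strictly between $1/2$ and $1$, all nodes reach a fixed tolerance with high probability in a number of iterations polylogarithmic in the network size. The MSE about the consensus value decays at a rate independent of the graph, and this rate was determined up to constants for nondegenerate noises. The exact power of $\log N$ in the consensus time is left open. Unbounded transmit functions and unbounded degrees are not covered.

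\end{document}
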